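# Local Linear Convergence of Projected Gradient Descent: A Proof by Two Inner Products

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent paper [S] states two-sided linear convergence bounds for Projected Gradient Descent (PGD) on a Euclidean ball, with a smooth convex objective and an active constraint. Its proof optimizes angles and applies L'Hospital's rule twice for each bound. We obtain the following results. **(I)** One vector identity, paired once with the new error and once with the old error, gives both an upper and a lower bound in half a page. This proves the upper bound and the sphere invariance of [S] exactly as stated, on an explicit neighborhood. **(II)** The lower bound printed in [S] is false, and we give a counterexample. Our lower bound has the same form, with the Lagrange multiplier in place of an underestimate of it. The same chord identity also proves the continuous-time bound of [S] without second derivatives.

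## 1 Introduction

Norm constraints are common in machine learning, and their basic model is the optimization problem (OP)

$$\min_{\delta\in\mathbb B(0,\epsilon)}\Phi(\delta).\tag{1}$$

Here $\Phi:\mathbb R^n\to\mathbb R$ is smooth and convex, and $\mathbb B(0,\epsilon)$ is the closed Euclidean ball, with boundary $\mathbb S(0,\epsilon)$. We write $\delta^\triangle$ for the minimizer. With step size $\eta>0$, PGD is the iteration

$$\widetilde\delta_{k+1}=\delta_k-\eta\nabla\Phi(\delta_k),\qquad \delta_{k+1}=\frac{\widetilde\delta_{k+1}}{\max\{1,\|\widetilde\delta_{k+1}\|/\epsilon\}}.\tag{2}$$

Let $\nabla\Phi$ be $M$-Lipschitz, let $\eta<\frac1{2M}$, and let $(U+1)M\epsilon<\|\nabla\Phi(0)\|$ with $U\ge2$. The main result of [S], its Theorem 3.1, asserts that iterates started on the sphere near $\delta^\triangle$ stay on the sphere, and that $d_k=\|\delta_k-\delta^\triangle\|$ satisfies

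$$C_3^kd_0\le d_k\le C_2^kd_0,\qquad C_2=\frac{2+3\eta M}{2+2U\eta M},\quad C_3=\frac{2-3\eta M}{2+2U\eta M}.\tag{3}$$

Linear upper bounds of this kind also follow from earlier work on strongly convex sets (Balashov & Golubev, 2012; Veliov & Vuong, 2020). For least squares they follow by linearizing the projection (Vu & Raich, 2021). Our aim is a single elementary argument for both sides.

**In the discrete-time scenario**, we prove

$$\big|(1+\eta\lambda)\,d_{k+1}-d_k\big|\le\tfrac32\eta M\,d_k,$$

where $\lambda>UM$ is the Lagrange multiplier. This gives (3) with $\lambda$ in place of $UM$. For the upper bound, that is stronger than the printed statement. For the lower bound, a change is necessary: **the left inequality in (3) is false as printed**. We determine, apart from one borderline equality, the parameters for which $C_3$ is valid.

**In the continuous-time scenario**, [S] studies the ordinary differential equation (ODE)

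$$\dot\delta=\epsilon^{-2}\langle\delta,\nabla\Phi(\delta)\rangle\,\delta-\nabla\Phi(\delta),\qquad\delta(0)=\delta_0.\tag{4}$$

Here one inner product gives exponential convergence on a whole hemisphere.

## 2 Preliminary and Outline

### 2.1 Preliminary

The hypotheses are those of [S].

- **(i)** $\Phi$ is convex, and $\nabla\Phi$ is $M$-Lipschitz ($M>0$) and has no zero in $\mathbb B(0,\epsilon)$.
- **(ii)** $\epsilon<\frac{\|\nabla\Phi(0)\|}{(U+1)M}$, where $U\ge2$.
- **(iii)** $0<\eta<\frac1{2M}$.

We need two observations. First, by first-order optimality, $\delta^\triangle$ minimizes the nonzero linear function $\langle\nabla\Phi(\delta^\triangle),\cdot\rangle$ over the ball. Hence $\delta^\triangle\in\mathbb S(0,\epsilon)$ and

$$\nabla\Phi(\delta^\triangle)=-\lambda\delta^\triangle,\qquad \lambda=\frac{\|\nabla\Phi(\delta^\triangle)\|}{\epsilon}\ge\frac{\|\nabla\Phi(0)\|}{\epsilon}-M>UM.\tag{5}$$

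The minimizer is unique, because the minimizers form a convex subset of the sphere.

Second, if $\delta^\triangle+u\in\mathbb S(0,\epsilon)$, expanding $\|\delta^\triangle+u\|^2=\|\delta^\triangle\|^2$ gives the *chord identity*

$$\langle\delta^\triangle,u\rangle=-\tfrac12\|u\|^2.\tag{6}$$

Throughout, $e_k=\delta_k-\delta^\triangle$ and $d_k=\|e_k\|$.

### 2.2 Outline

Sections 3 and 4 state the discrete and continuous results. Section 5 compares our proof with the known ones, and Section 6 computes the counterexamples. Appendices A and B cover related work and limitations. The main theorem is proved in Appendix C.1, using only (5) and (6).

## 3 The Discrete-Time Scenario

**Theorem 3.1** (Upper and Lower Bounds). *Assume (i)–(iii), and put $\theta=2\arcsin\frac{\eta M}{12}\in(0,\frac\pi3)$. Run PGD (2) from $\delta_0\in\mathbb S(0,\epsilon)\cap\mathbb B(\delta^\triangle,2\epsilon\sin\frac\theta2)$. Then, for every $k\ge0$, we have $\delta_k\in\mathbb S(0,\epsilon)$ and*

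$$\big|(1+\eta\lambda)\,d_{k+1}-d_k\big|\le\tfrac32\eta M\,d_k.\tag{7}$$

*Consequently, with $C_2<1$ as in (3),*

$$\Big(\frac{2-3\eta M}{2+2\eta\lambda}\Big)^kd_0\;\le\;d_k\;\le\;\Big(\frac{2+3\eta M}{2+2\eta\lambda}\Big)^kd_0\;\le\;C_2^k\,d_0.\tag{8}$$

The proof is in Appendix C.1.

*Remark* 3.2. The lower constant in (8) is positive by (iii), so convergence from $\delta_0\ne\delta^\triangle$ is linear and not superlinear, as [S] intended. The lower bound can also be stated without knowing $\delta^\triangle$. Convexity gives $\langle\nabla\Phi(\delta^\triangle)-\nabla\Phi(0),\delta^\triangle\rangle\ge0$, so $\lambda\le\|\nabla\Phi(0)\|/\epsilon$. This quantity may therefore replace $\lambda$ on the left of (8).

The error in [S] occurs just after its Lemma C.3. There $\lambda>UM$ is used to infer $\frac{1-\eta M}{1+\eta\lambda}>\frac{1-\eta M}{1+U\eta M}$, whereas it implies the reverse. The next result shows how much of the printed claim survives.

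**Proposition 3.3** (The Printed Lower Bound). *Let $\rho=\frac{1-\eta M}{1+\eta\lambda}$.*

*(a) If (i)–(iii) hold and $C_3<\rho$, then (3) holds for all $\delta_0\in\mathbb S(0,\epsilon)$ sufficiently near $\delta^\triangle$.*

*(b) Let $M,\epsilon>0$, $U\ge2$, $0<\eta<\frac1{2M}$ and $\lambda>UM$ be arbitrary. Some quadratic on $\mathbb R^2$ satisfies (i) and (ii), has multiplier $\lambda$, and has $d_1/d_0\to\rho$ as $\delta_0\to\delta^\triangle$ along the sphere. If $C_3>\rho$, it violates (3) at $k=1$, whatever $\theta$ is chosen.*

Part (a) is proved in Appendix C.2, and part (b) in Section 6. Since $\rho\to0$ as $\lambda\to\infty$, no positive constant depending only on $M,U,\eta,\epsilon$ can replace $C_3$.

The extension to arbitrary starting points [S, Remark 3.3] also has a direct proof.

**Proposition 3.4** (Arbitrary Initialization). *Assume (i)–(iii), and let $\delta_0\in\mathbb B(0,\epsilon)$. Then $d_{k+1}\le\frac{2+2\eta M}{2+\eta\lambda}\,d_k$ for all $k$. This factor is less than $1$, and some iterate satisfies the initial condition of Theorem 3.1.*

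The proof is in Appendix C.3.

## 4 The Continuous-Time Scenario

**Theorem 4.1.** *Assume (i) and (ii), and let $\delta_0\in\mathbb S(0,\epsilon)\cap\mathbb B(\delta^\triangle,\sqrt2\epsilon)$. Then ODE (4) has a unique solution on $[0,\infty)$. This solution stays on $\mathbb S(0,\epsilon)$ and satisfies*

$$\|\delta(t)-\delta^\triangle\|\le\exp\!\Big(-\frac{\lambda-\sqrt2M}{2}\,t\Big)\,\|\delta_0-\delta^\triangle\|.\tag{9}$$

The proof is in Appendix D.

*Remark* 4.2. Since $\lambda>2M$, this contains Theorems 4.1, 4.2 and 4.4 of [S]. The constants are explicit, and $\Phi$ need not be twice differentiable.

## 5 Connections and Interpretations

Near the solution, the projection divides by a scalar $s$ close to $1+\eta\lambda$. The mismatch between these two numbers can be of first order in the error, so it cannot simply be neglected. However, it multiplies the vector $\delta^\triangle$. By (6), pairing $\delta^\triangle$ with a chord gives minus half the squared length of that chord. Both $e_k$ and $e_{k+1}$ are chords, so pairing with either makes the mismatch harmless. The new error gives the upper bound, and the old error gives the lower bound.

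This avoids the main work in each of the three routes known to us.

- **Angles.** The proof in [S] needs a separate invariance lemma, two extremal tangent configurations, and four applications of L'Hospital's rule. It leaves $\theta$ unspecified. Here invariance follows from $s>1$, and no angle or limit is computed.
- **Linearization.** Vu & Raich (2021) differentiate the projection, bound its quadratic remainder, expand at two points, and control a perturbed linear recursion. Their theorem concerns least squares, although the method can be adapted to OP (1). Here the exact identity (6) replaces the derivative and both remainders.
- **Contraction of the projection.** This is the shortest earlier route to the upper bound. It takes a few lines once a Lipschitz estimate for the projection has been proved (Balashov & Golubev, 2012). Such an estimate gives no lower bound, and it cannot be reversed because the projection collapses rays. Here no projection lemma is needed, and the lower bound costs one further substitution.

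## 6 Examples

### 6.1 A Family of Quadratics

For $0\le m\le M$, consider

$$\Phi(x,y)=\tfrac m2(x-\epsilon)^2+\tfrac M2y^2-\lambda\epsilon x.$$

This function is convex, its gradient is $M$-Lipschitz, and $\partial_x\Phi\le-\lambda\epsilon$ on the ball. Thus (i) holds. Since $\nabla\Phi(\epsilon,0)=-\lambda(\epsilon,0)$, the minimizer is $(\epsilon,0)$ and the multiplier is $\lambda$. Condition (ii) reads $(U+1)M<\lambda+m$.

Starting from $\delta_0=\epsilon(\cos t,\sin t)$, we get

$$\widetilde\delta_1=\epsilon\big(\cos t+\eta m(1-\cos t)+\eta\lambda,\ (1-\eta M)\sin t\big).$$

For small $t>0$ this point lies outside the ball, and its polar angle $t_1$ satisfies $t_1/t\to\rho$ as $t\to0$. Therefore

$$\frac{d_1}{d_0}=\frac{\sin(t_1/2)}{\sin(t/2)}\longrightarrow\frac{1-\eta M}{1+\eta\lambda}.\tag{10}$$

For $m=M$, condition (ii) is exactly $\lambda>UM$. This proves Proposition 3.3(b). $\square$

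### 6.2 A Counterexample for Every Admissible $M$ and $U$

One might hope to rescue (3) by choosing $M$ and $U$ well. Take

$$\Phi(x,y)=\tfrac12y^2-4x,\qquad\epsilon=1,\qquad\eta=\tfrac1{20}.$$

The hypotheses hold with $M=1$ and $U=2$, and (10) gives $d_1/d_0\to\frac{19}{24}$. Every admissible pair $(M,U)$ satisfies $UM<4-M$ and $M<\frac43$. Hence

$$C_3=\frac{40-3M}{40+2UM}>\frac{40-3M}{48-2M}>\frac{27}{34}>\frac{19}{24}.$$

The printed lower bound thus fails for every admissible $M$, $U$ and $\theta$.

## 7 Conclusion

Both sides of the local rate of PGD on a ball come from pairing the update equation with two chords. The argument proves the upper bound and the invariance statement of [S] under the original hypotheses. It also proves the lower bound once $UM$ is corrected to $\lambda$.

## References

[S] *Local Linear Convergence of Projected Gradient Descent: A Discrete and Continuous Analysis.* Manuscript.

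M. V. Balashov. The Lipschitz property of the metric projection in the Hilbert space. *Fundam. Prikl. Mat.*, 22(1):13–29, 2018.

M. V. Balashov. Lipschitz continuity of the metric projection operator and convergence of gradient methods. *Sbornik: Mathematics*, 215(4):494–510, 2024.

M. V. Balashov and M. O. Golubev. About the Lipschitz property of the metric projection in the Hilbert space. *J. Math. Anal. Appl.*, 394:545–551, 2012.

M. V. Balashov, B. T. Polyak, and A. A. Tremba. Gradient projection and conditional gradient methods for constrained nonconvex minimization. arXiv:1906.11580, 2019.

C. F. Dunkl and K. S. Williams. A simple norm inequality. *Amer. Math. Monthly*, 71:53–54, 1964.

E. S. Levitin and B. T. Polyak. Constrained minimization methods. *USSR Comput. Math. Math. Phys.*, 6(5):1–50, 1966.

W. Su, S. Boyd, and E. J. Candès. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *J. Mach. Learn. Res.*, 17(153):1–43, 2016.

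V. M. Veliov and P. T. Vuong. Gradient methods on strongly convex feasible sets and optimal control of affine systems. *Appl. Math. Optim.*, 81(3):1021–1054, 2020.

T. Vu and R. Raich. On asymptotic linear convergence of projected gradient descent for constrained least squares. arXiv:2112.11760, 2021.

# Appendix

## A Related Work

### A.1 Optimization Methods

The idea that curvature of the feasible set can replace strong convexity of the objective goes back at least to Levitin & Polyak (1966). The projection onto a strongly convex set of radius $R$ is $\frac R{R+r}$-Lipschitz outside the $r$-neighborhood of the set (Balashov & Golubev, 2012; see the survey Balashov, 2018). Linear rates without convexity of the objective appear in Veliov & Vuong (2020), Balashov et al. (2019), and Balashov (2024). Vu & Raich (2021) compute the asymptotic rate for constrained least squares. We therefore claim no novelty for linear convergence itself.

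Pairing the update with the *new* error is also a standard device. It is the usual proof that projections are firmly nonexpansive. On the sphere it amounts to the inner-product case of the inequality of Dunkl & Williams (1964),

$$\Big\|\frac x{\|x\|}-\frac y{\|y\|}\Big\|\le\frac{2\|x-y\|}{\|x\|+\|y\|}.$$

Proposition 3.4 is the familiar argument for strongly convex sets, specialized to a ball. Estimate (5) and the splitting of the gradient at $\delta^\triangle$ come from [S]. Our additions are the second pairing with the *old* error, the resulting two-sided estimate (7), and the correction of $C_3$.

### A.2 ODE and Optimization

Following the approach of Su et al. (2016), [S] derives ODE (4), which is the gradient flow of $\Phi$ on the sphere. It proves stability through the eigenvalues of the Jacobian. We use the classical Lyapunov function $\|\delta-\delta^\triangle\|^2$ instead.

## B Limitation

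Identity (6) is specific to Euclidean spheres. The neighborhood in Theorem 3.1 was chosen to keep the proof short and is not optimal. Proposition 3.3 leaves the case $C_3=\rho$ undecided. We neither use nor reprove the passage from PGD to the ODE [S, Theorem 4.3].

## C Proofs in the Discrete-Time Scenario

Put $a=\eta M$ and $q=1+\eta\lambda$. By (iii) and (5), $a<\frac12$ and $q>1+2a$.

### C.1 Proof of Theorem 3.1

Let $\tau=a/3$. Suppose that $\delta_k\in\mathbb S(0,\epsilon)$ and $d_k\le\tau\epsilon/2$. For $k=0$ this is the hypothesis.

**The update.** Let $w=\eta\big(\nabla\Phi(\delta_k)-\nabla\Phi(\delta^\triangle)\big)$. By (5),

$$\widetilde\delta_{k+1}=q\,\delta^\triangle+e_k-w,\qquad\|w\|\le a\,d_k.\tag{11}$$

By the triangle inequality, $s=\|\widetilde\delta_{k+1}\|/\epsilon$ satisfies $|s-q|\le2d_k/\epsilon\le\tau$. Thus $s>1$, so $\delta_{k+1}=\widetilde\delta_{k+1}/s$ lies on the sphere, and (11) becomes

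$$s\,e_{k+1}-e_k=(q-s)\,\delta^\triangle-w.$$

**The two inner products.** For $u\in\{e_{k+1},e_k\}$, the chord identity (6) now gives

$$|\langle s\,e_{k+1}-e_k,\,u\rangle|\le\big(a\,d_k+\tfrac\tau2\|u\|\big)\|u\|.$$

Use $\langle e_k,e_{k+1}\rangle\le d_kd_{k+1}$ and divide by $\|u\|$:

$$\begin{aligned}
u=e_{k+1}:&\qquad s\,d_{k+1}-d_k\le a\,d_k+\tfrac\tau2\,d_{k+1},\\
u=e_k:&\qquad d_k-s\,d_{k+1}\le a\,d_k+\tfrac\tau2\,d_k.
\end{aligned}$$

Each line holds trivially if its $u$ is zero.

**Conclusion.** Since $s-\frac\tau2\ge q-\frac a2>1+a$, the first line gives $d_{k+1}\le d_k$, so the induction continues. The two lines then give $|s\,d_{k+1}-d_k|\le(a+\frac\tau2)d_k$. Replacing $s$ by $q$ costs at most $\tau d_k$, so

$$|q\,d_{k+1}-d_k|\le\big(a+\tfrac32\tau\big)d_k.\tag{12}$$

With $\tau=a/3$ this is (7). Iterating it and using $\lambda>UM$ gives (8). $\square$

### C.2 Proof of Proposition 3.3(a)

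The proof of (12) is unchanged for any $\tau\in(0,a/3]$, provided $d_0\le\tau\epsilon/2$. It gives

$$\Big(\rho-\frac{3\tau}{2q}\Big)d_k\le d_{k+1}\le C_2\,d_k.$$

If $C_3<\rho$, choose $\tau$ small enough that the left factor is at least $C_3$. $\square$

### C.3 Proof of Proposition 3.4

Equation (11) holds for every $\delta_k$ in the ball. With $s=\max\{1,\|\widetilde\delta_{k+1}\|/\epsilon\}$, it reads

$$e_{k+1}+(s-1)\,\delta_{k+1}-\eta\lambda\,\delta^\triangle=e_k-w.$$

Pair this with $e_{k+1}$. We have $(s-1)\langle\delta_{k+1},e_{k+1}\rangle\ge0$, since either $s=1$ or $\|\delta_{k+1}\|=\epsilon$. We also have $-\langle\delta^\triangle,e_{k+1}\rangle\ge\frac12d_{k+1}^2$, since $\|\delta_{k+1}\|\le\epsilon$. Hence

$$\big(1+\tfrac{\eta\lambda}2\big)d_{k+1}\le(1+a)\,d_k.$$

This is a strict contraction because $\lambda>2M$. Eventually $d_k\le a\epsilon/6$. Then (11) gives $\|\widetilde\delta_{k+1}\|\ge(q-a/3)\epsilon>\epsilon$, so $\delta_{k+1}$ lies on the sphere, within $a\epsilon/6$ of $\delta^\triangle$. $\square$

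## D Proof in the Continuous-Time Scenario

Write (4) as $\dot\delta=-\nabla\Phi(\delta)-\mu\delta$, where $\mu=-\epsilon^{-2}\langle\delta,\nabla\Phi(\delta)\rangle$. The right side is locally Lipschitz, so there is a unique maximal solution. The function $h=\|\delta\|^2-\epsilon^2$ satisfies $\dot h=-2\mu h$ and $h(0)=0$, so $h\equiv0$. The solution therefore stays on the compact sphere and exists for all $t\ge0$.

Let $e=\delta-\delta^\triangle$ and $g=\nabla\Phi(\delta)-\nabla\Phi(\delta^\triangle)$. By (5), $\dot e=-g-\mu e+(\lambda-\mu)\delta^\triangle$. Convexity gives $\langle g,e\rangle\ge0$, so (6) yields

$$\frac d{dt}\|e\|^2=-2\langle g,e\rangle-(\lambda+\mu)\|e\|^2\le-(\lambda+\mu)\|e\|^2.$$

While $\|e\|\le\sqrt2\epsilon$, we have $\langle\delta,\delta^\triangle\rangle\ge0$, and hence

$$\mu=\epsilon^{-2}\big(\lambda\langle\delta,\delta^\triangle\rangle-\langle\delta,g\rangle\big)\ge-\sqrt2M.$$

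On this hemisphere, then, $\frac d{dt}\|e\|^2\le-(\lambda-\sqrt2M)\|e\|^2$. The derivative is strictly negative on its boundary, so the solution never leaves it. Integrating gives (9). $\square$
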